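# The Price of Myopic Exploration in Multitask Reinforcement Learning: A Tight Trade-off Between Tasks and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on a diverse set of tasks is known to give $\epsilon$-greedy exploration polynomial sample complexity in Multitask Reinforcement Learning (MTRL). However, it has been unclear whether a well-designed task set can also make it competitive with strategic exploration. This paper shows that it cannot, unless the set is exponentially large. In tabular MDPs with $S$ states, two actions and polylogarithmic horizon, learning one known goal to accuracy $\beta$ with the help of $N$ tasks takes $\tilde\Omega(S^2/(\beta^2\log N))$ episodes, whereas optimism needs $\tilde O(S/\beta^2)$. The bound allows arbitrary rewards, an arbitrary adaptive curriculum and the pooling of all data. If tasks are drawn from a fixed distribution, it is $\tilde\Omega(S^2/\beta^2)$ however many tasks there are. We prove matching upper bounds for small $\beta$. We also show that the policy-sharing algorithm of Xu et al. (2024), run on their tabular task set, needs $\tilde\Theta(S^3/\beta^2)$ episodes.

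## 1 Introduction

Reinforcement learning agents are often trained on many reward functions in one environment, and a policy learned for one reward can collect useful data for another. Xu et al. (2024) turned this observation into a guarantee. Their algorithm explores with a mixture of the $\epsilon$-greedy policies of all tasks, and it has polynomial sample complexity when the tasks are diverse. In a tabular MDP it suffices to have one goal-reaching task for each state and step. This task set can be written down without knowing the dynamics.

The resulting rate is far from optimal. Strategic exploration needs a number of episodes linear in the number of states $S$ (Zhang et al., 2024), even for polynomially many rewards at once (Chen and Zhang, 2026). Combining Theorems 1 and 4 of Xu et al. gives a bound of order $S^7$. There are several natural ways to narrow the gap: sharpen the analysis, pool the data, replace goals by dense or random rewards, or choose tasks with a curriculum. This leads to our main question:

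<p align="center"><i>Can a well-designed task set make myopic exploration as sample-efficient as strategic exploration?</i></p>

We answer it by showing that *with all of these improvements together, $N$ tasks save only a factor of about $\log N$ over the rate $S^2$*. The obstacle is that different rewards tend to produce the same behavior. We build an environment with many places that must be explored. From nearly all of them, the greedy policy of every task in the set heads for a common region that offers more choices.

Our contributions are the first three rows of Table 1, each proved in both directions. We know of no earlier lower bound for policy sharing that holds for every choice of task set.

| Exploration scheme | Episodes | Proved in |
|---|---|---|
| Xu et al. (2024): goal tasks, one dataset per task | $S^3/\beta^2$ | Theorems 2, 3 |
| Pooled data, best fixed distribution over tasks | $S^2/\beta^2$ | Theorems 1, 3 |
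| Pooled data, best $N$ tasks, best curriculum | $S^2/(\beta^2\log N)$ | Theorems 1, 3 |
| Strategic exploration | $S/\beta^2$ | known |

*Table 1: Worst-case sample complexity, up to factors polylogarithmic in $S/\beta$. Here there are two actions, the horizon is $H=\lceil C\log^4S\rceil$, the noise floor is $\epsilon=1/(H+1)$, $\beta\le S^{-3}$, and $SH\le N\le 2^S$.*

## 2 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $S,A,H,1/\beta,1/\delta$, but never a dependence on $N$.

### 2.1 Multitask Learning Scenario

An episodic MDP has states $[S]$, actions $\{0,\dots,A-1\}$, horizon $H$, a fixed initial state and an unknown kernel $P=(P_h)_{h\in[H]}$. We call $z=(h,s,a)$ a *triple*. A *task* is a known reward function $r(z)\ge0$ whose sum along any trajectory is at most 1. All tasks share $P$.

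The *goal task* $(h,s)$ pays 1 for being in state $s$ at step $h$. We fix two states $\top$ and $\bot$, and call the goal task $(H,\top)$ the *target*. A *library* $\mathcal R$ is a set of tasks. It may depend on $S,A,H,\beta$ and the target, but not on $P$.

**Definition 1 (Sample Complexity).** The sample complexity of an algorithm is the least number of episodes with which, for every kernel, it returns a $\beta$-optimal policy for the target with probability at least $3/4$.

Xu et al. ask for a near-optimal policy for every task. Asking for only one makes our lower bounds stronger. Our upper bound covers all goal tasks.

### 2.2 Value Estimation

Values are estimated by tabular fitted Q-iteration. Given a dataset with empirical kernel $\hat P$, set $\hat V^r_{H+1}=0$ and

$$
\hat Q^r(z)=r(z)+\sum_{s'}\hat P(s'\mid z)\,\hat V^r_{h+1}(s'),\qquad \hat V^r_h(s)=\max_a\hat Q^r(h,s,a).
$$

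The first equation applies to triples that occur in the dataset. All other triples have the default value 0. The *greedy policy* $\hat\pi^r$ maximizes $\hat Q^r$ and breaks ties toward the smallest action.

### 2.3 Myopic Exploration

**Definition 2 (Noisy Version).** A Markov policy is a *noisy version* of $\hat\pi^r$ with *noise floor* $\epsilon$ if, at every step and state, each action has probability at least $\epsilon/A$ and no action is more likely than the greedy one.

This includes $\epsilon_h$-greedy with $\epsilon_h\ge\epsilon$, and Boltzmann exploration mixed with uniform noise. The schedule $\epsilon_h=1/(h+1)$ of Xu et al. has floor $1/(H+1)$.

## 3 Policy-Sharing with a Curriculum

We study the following family of algorithms.

> **Algorithm 1: Myopic policy-sharing**
>
> **Input:** a library $\mathcal R$. Data are either *pooled* (one dataset serves all tasks) or *separate* (each task has its own).
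>
> For round $t=1,\dots,T$:
> 1. Compute the greedy policy of each task from its dataset.
> 2. Using the whole history, choose a distribution $\nu_t$ on $\mathcal R$ and a noisy version of each greedy policy.
> 3. For each dataset, draw $r\sim\nu_t$, run the noisy version of $\hat\pi^r$ for one episode, and add the episode to that dataset.
>
> **Return** a policy, or a mixture of policies, computed from the history.

The algorithm of Xu et al. uses separate datasets, uniform $\nu_t$ and $\epsilon_h$-greedy noise.

**Connection to Hindsight Experience Replay.** Pooling corresponds to relabeling every episode with every reward, in the spirit of Andrychowicz et al. (2017). A round then costs one episode rather than $|\mathcal R|$, so a large library has no direct cost.

**Connection to curriculum learning.** The rule that chooses $\nu_t$ is the *curriculum*. It may use returns, learning progress (Portelas et al., 2020), visit counts or confidence sets. We restrict only the range of tasks it can choose from.

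**Definition 3 (Capacity).** A curriculum has *capacity* $N$ if there is a distribution $\rho$ on tasks, fixed in advance, such that $\nu_t\le N\rho$ in every round.

Every curriculum on a library of $N$ tasks has capacity $N$. Sampling from a fixed distribution has capacity 1, even if the library is infinite.

## 4 Generic Sample Complexity Lower Bound

**Motivating example.** We begin informally. Nature places the agent at the start of one of $m$ lanes, and the end of each lane holds an arm whose mean must be estimated. A goal task guides the agent along one lane. With uniformly random goals, a given arm is therefore pulled with probability about $1/m^2$, although $1/m$ is possible.

A dense reward might serve all lanes at once. To prevent this, give each lane exits into a region with $m$ decoy lanes, any of which the agent can choose. If states are named at random, a fixed task prefers a given lane to all decoys with probability about $1/m$. So a typical task again serves about one lane. The main work is to show that the best of $N$ tasks serves only about $\log N$ lanes.

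### 4.1 Arbitrary Task Sets

**Theorem 1 (Lower Bound for Sample Complexity).** *Let $A=2$, $S\ge C$, $H\ge C\log^4S$, $\epsilon\in(0,1]$ and $0<\beta\le c\epsilon^2/\log^9S$. Every instance of Algorithm 1 with pooled data, noise floor $\epsilon$ and capacity $N$ has sample complexity at least*

$$
\frac{c\,\epsilon}{\log^{19}S}\cdot\frac{S^2}{\beta^2\log(NS)}.
$$

When $H$ and $1/\epsilon$ are polylogarithmic, the minimax rate therefore requires $\exp(\tilde\Omega(S))$ tasks. No fixed task distribution attains it. The proof does not use the default value of unvisited triples, so optimistic defaults do not help.

The construction in Appendix B overcomes three difficulties that the example ignores.

1. If all exits share a few states, one task can penalize those states and keep the agent in every lane. We route exits through networks with many disjoint paths.
2. A greedy policy may postpone its exit to the last step, where one random action reaches the arm. We give the decoys the same exits as the lanes, so that a late exit is usually reached more profitably through an early one.
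3. The curriculum can influence the estimation errors, and through them the greedy policies. We compare only paths that end at the same state, or at arms whose estimates are ordered.

The bound extends to linearly parametrized rewards, such as those used with successor features (Barreto et al., 2017).

**Corollary 1 (Linear Task Spaces).** *Suppose the library lies in a union of $N$ linear spaces of dimension $D\ge1$. Then Theorem 1 holds for every curriculum, with $\log(NS)$ replaced by $\log N+D\log^5S$.*

### 4.2 Comparing Pooled and Separate Datasets

On the goal tasks, separate datasets cost another factor of $S$.

**Theorem 2.** *Let the parameters be as in Theorem 1, with $H\le S$. Run Algorithm 1 on the $SH$ goal tasks with separate datasets, uniform $\nu_t$ and a fixed $\epsilon_h$-greedy schedule with $\epsilon_h\ge\epsilon$. Let the output be any function of the target's dataset. Then the sample complexity is at least $c\,\epsilon HS^3/(\beta^2\log^{20}S)$.*

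Xu et al. (2024, Appendix G.1) state a bound $O(S^2AH^5/\beta^2)$ for this algorithm. It assumes that every reachable state can be reached with probability at least $b_1$, and that $\beta\le b_1/2$. Our instances satisfy the assumption with a $b_1$ that does not depend on $\beta$. Theorem 2 thus shows that the stated bound cannot hold as a count of episodes. Its dependence on $S$ is the right one for the number of episodes per task.

## 5 Attaining the Lower Bound

Fix $k\in[S]$ and split the states into $\lceil S/k\rceil$ groups of size at most $k$. A *block* is a step together with a group, so there are $B=H\lceil S/k\rceil$ blocks.

**Definition 4 (Weighted Goal Tasks).** The library $\mathcal R_k$ consists of the tasks that are supported on one block and pay, at each state of the block, a power of two in $[1/(2T),1]$.

We have $|\mathcal R_k|\le SH(\log_24T)^k$, so $\log|\mathcal R_k|=\tilde O(k)$. The curriculum picks a block uniformly at random. It weights each state $(h,s)$ of the block by

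$$
\frac{\lambda}{\lambda+\min_a n_t(h,s,a)},
$$

rounded down to a power of two. Here $n_t$ is the visit count before round $t$, and $\lambda=\tilde\Theta(BHS)$ is specified in Appendix D. For $k=1$ the weights do not affect the greedy policies, so this is uniform sampling of goal tasks.

**Theorem 3 (Upper Bound for Sample Complexity).** *Run this curriculum with $\epsilon_h$-greedy noise, $\epsilon_h=1/(h+1)$. Use pooled data or, if $k=1$, optionally one dataset per goal task. For each goal task return the uniform mixture of its $T$ greedy policies. With probability at least $1-\delta$, all returned policies are $\beta$-optimal for some choice of*

$$
T=\tilde O\!\left(\frac{S^2A^2H^5}{k\beta^2}+\frac{S^5A^2H^9}{k^2\beta}\right).
$$

Taking $k=1$ gives the first two rows of Table 1. The first row uses the exploration rule of Xu et al. unchanged, and only removes the noise from the returned policies. Taking the largest $k$ that $N$ tasks allow gives the third row. For $k>1$ the curriculum uses visit counts, and at $k=S$ it is a count-based exploration method. The parameter $k$ thus interpolates between myopic and strategic exploration.

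### 5.1 Discussions on the Scope

The bounds match in $S$, $\log N$ and $\beta$. They do not match in $A$ and $H$, and the logarithmic factors are not optimized. The lower bound is proportional to the noise floor, so it does not address noise that vanishes. With separate datasets we treat only the goal tasks. A general library with separate datasets can hold many copies of the target, which form an ensemble, and our proof does not cover that case.

## Appendix A. Related Works

**Multitask RL.** The closest work is Xu et al. (2024), from which we take the algorithmic template and the goal tasks. Woo et al. (2026) show that greedy federated agents have logarithmic gap-dependent regret under a reward diversity condition. These results give sufficient conditions on the tasks and the environment. We bound what any task set fixed before the environment can achieve. The intuition that most rewards favor states with many options, and its analysis by permuting states, appear in Turner et al. (2021).

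**Reward-free exploration.** Jin et al. (2020) explore with a uniform mixture of goal-reaching policies, which they learn optimistically. Their $\Omega(S^2)$ lower bound arises because all rewards must be solved. Ours concerns one known reward. For polynomially many rewards, rates linear in $S$ are known (Li et al., 2024; Ridel and Cohen, 2026; Chen and Zhang, 2026). The weights in Section 5 follow the inverse-occupancy design of Li et al. Our analysis of them uses the known-state argument of Kearns and Singh (2002) and the $(1+1/H)$ recursion of Azar et al. (2017).

**Myopic exploration.** For a single task, $\epsilon$-greedy can be exponentially slow (Osband et al., 2019). Dann et al. (2022) give upper and lower bounds in terms of their myopic exploration gap. Banihashem et al. (2023) show how unlucky early samples make greedy bandit algorithms abandon an arm, and Appendix C uses the same effect. Cassel and Rosenberg (2026) obtain minimax rates without bonuses by taking quantiles over an ensemble, which lies outside Algorithm 1.

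## Appendix B. The Hard Instance

### B.1 Construction

For a power of two $m$, put

$$
d=\log_2(2m),\qquad \ell=216d^2,\qquad L=d\ell,\qquad G=(2d+2)L+2.
$$

Take the largest $m$ with $3mL\le S$. Then $m\gtrsim S/\log^3S$, $d\asymp\log S$ and $G\lesssim\log^4S$, so $H>G$. The parameters $K\in[m]$, $\gamma\le1/4$ and $\eta\le1/2$ are chosen in Appendix C.

We use the following classical fact (Beneš, 1964; Leighton, 1992, Section 3.2).

**Beneš network.** *There is a layered graph with $2d+1$ layers of $2^d$ nodes, and out-degree two outside the last layer, with the following property. Every matching of first-layer nodes (inputs) to last-layer nodes (outputs) is realized by vertex-disjoint paths.*

The last $G$ steps of an episode consist of $L$ *stages* of $2d+2$ steps each, followed by steps $H-1$ and $H$. Only $\top$ and $\bot$ are reachable at step $H$.

- **Lanes.** A lane has one state at each step from its start to step $H-1$. The last is its *end*. Every other state has a *stay* action, leading to the lane's next state, and a *leave* action. The lane's first state in each stage is a *fork*. Leaving at a state that is not a fork leads to a common chain of sink states, one per step, which ends in $\bot$.
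- **Main lanes.** There are $m$ main lanes. They start at the beginning of stage 1.
- **Networks.** The last $2d+1$ steps of each stage contain a Beneš network whose edges are actions. Leaving at a fork of that stage leads to one of its first $K$ inputs.
- **Decoy lanes.** Each output of the stage-$j$ network has its own decoy lane, which starts at the first step after stage $j$. Both actions at the output lead there. These $2m$ lanes form *generation* $j$. Half of them are *rich* and half are *poor*.
- **Arms.** At an end, action 1 leads to $\bot$. Action 0 is a *pull*: it leads to $\top$ with probability $p$, and to $\bot$ otherwise. Rich decoys have $p=\frac12+\gamma$ and poor decoys have $p=0$. Main lane $i$ has $p_i=\frac12+2\gamma\sigma_i$, where $\sigma\in\{0,1\}^m$.
- **Entrance.** The network, decoy and sink states, together with $\top$ and $\bot$ at step $H$, are called *outer*. There are at most $SG$ of them. The episode begins in a chain of states, one per step up to $H-1$, in which actions have no effect. With probability $\eta$ the chain delivers the agent to the start of a uniformly random main lane. Otherwise it delivers the agent to a uniformly random outer state.

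Each step uses at most $m+2mL+2\le S$ states. Every reachable state can be reached with probability at least $\min\{\eta/m,1/(2SG)\}$. A main lane can be entered only at its start.

The *wiring* $\omega$ consists of the following independent uniform choices:

- for each fork, the input in $[K]$ to which it leads;
- for each step $2,\dots,H-1$, an injective naming of its states by elements of $[S]$;
- for each state at these steps other than an end, a naming of its two actions by 0 and 1.

Unused names are unreachable.

### B.2 Few Lanes Are Open

Fix a task $r$. Put $u=\max_ar(H,\top,a)$ and $v=\max_ar(H,\bot,a)$. If $u>v$, set $\theta=\frac12$ and call the rich decoys *relevant*. Otherwise set $\theta=0$ and call the poor decoys relevant.

Let $h\le H-1$ be a step after stage $j$, and let $i$ be a main lane or a decoy of generation $j$. We define a *score* $Y_{j,h}(i)$ and a *destination* $x_h(i)$. The score is the reward for following the lane from the first step after stage $j$ to its state $s$ at step $h$, plus a final term.

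- If $h<H-1$, the final term is the reward for leaving at $s$, and $x_h(i)$ is the state reached by leaving.
- If $h=H-1$, the final term is $\max\{r(h,s,0)+\theta u+(1-\theta)v,\ r(h,s,1)+v\}$, and all lanes have the same formal destination.

In both cases $x_h$ takes at most $K$ values. We say that a relevant decoy $i'$ of generation $j$ *dominates* main lane $i$ at $(j,h)$ if $x_h(i')=x_h(i)$ and $Y_{j,h}(i')\ge Y_{j,h}(i)$.

A *detour* from $i$ to $i'$ leaves lane $i$ at its stage-$j$ fork and passes through the network to the start of $i'$. It *wins* if it collects more reward during stage $j$ than staying in the lane does. It also wins if the rewards are equal and the fork's leave action is named 0. Lane $i$ is *bypassed at* $(j,h)$ if it has a winning detour to a decoy that dominates it at $(j,h)$.

For a step $h\le H-1$ after stage $\ell$, let $J(h)$ be the last $\ell$ stages completed before step $h$. A main lane is *open* for $r$ if there is such an $h$ for which it is not bypassed at $(j,h)$ for any $j\in J(h)$. The task is *exceptional* if more than $25dGK$ lanes are open. These notions depend only on $r$ and $\omega$.

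**Lemma 1.** *Every fixed task is exceptional with probability at most $e^{-K}$ over $\omega$.*

*Proof.* Fix $h$ and put $q=25dK$.

*Step 1: large threshold sets contain decoys.* This is an $\varepsilon$-net argument in the style of Haussler and Welzl (1987). Fix $j\in J(h)$, and consider the $m$ main lanes and the $m$ relevant decoys of generation $j$. Permuting these $2m$ lanes after stage $j$ preserves the law of the wiring. Their pairs $(x_h,Y_{j,h})$ are therefore exchangeable. So we may condition on the list of pairs and regard the decoys as a uniformly random half of it.

A *threshold set* has the form $\{i:Y_{j,h}(i)\ge y_{x_h(i)}\}$, with one threshold $y_x\in\mathbb R\cup\{\infty\}$ per destination. There are at most $(2m+1)^K\le e^{dK}$ such sets. By Hoeffding's (1963) inequality for sampling without replacement, a fixed set of size $n$ contains fewer than $n/4$ decoys with probability at most $e^{-n/8}$.

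Let $E_{j,h}$ be the event that every threshold set of size at least $24dK$ contains at least $K$ decoys. Then

$$
\Pr(E_{j,h}^c)\le e^{dK}e^{-3dK}=e^{-2dK}.
$$

*Step 2: a matching.* Let $I$ be a set of $q$ main lanes. We claim that on $E_{j,h}$, some $K$ lanes of $I$ can be matched to distinct decoys that dominate them.

Suppose a maximum matching has size less than $K$. Let $y_x$ be the least score of an unmatched lane of $I$ with destination $x$, or $\infty$ if there is none. The resulting threshold set contains more than $q-K\ge24dK$ lanes. It therefore contains $K$ decoys, and one of them is unmatched. This decoy dominates an unmatched lane of $I$, contradicting maximality.

*Step 3: some detour wins.* Fix $I$ and condition on the wiring after stage $j$. This determines $E_{j,h}$ and, on that event, a matching as in Step 2.

The stage-$j$ forks of the $K$ matched lanes lead to independent uniform inputs in $[K]$. Let $U$ be the number of distinct inputs drawn. Each of the first $\lceil K/2\rceil$ draws is new with conditional probability at least $\frac12$. Hence

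$$
\mathbb E\,2^{-U}\le(3/4)^{K/2}\le e^{-K/8}.
$$

Now condition on the inputs too, and keep one matched lane for each distinct input. The Beneš property gives $U$ vertex-disjoint detours from these lanes to their decoys. Choose them without looking at the names in stage $j$.

For one kept lane, consider the following swap. Exchange the two action names at its fork. At each later step of the stage, exchange the names of the lane's state and the detour's state, and also the names of the actions that the two paths take there.

The swap preserves the law of the names. It reverses whether this detour wins and does not affect the other kept detours. The $U$ outcomes are therefore independent and fair. So on $E_{j,h}$, given the wiring after stage $j$, the probability that no lane of $I$ is bypassed at $(j,h)$ is at most $e^{-K/8}$.

*Step 4: a union bound.* Reveal the stages of $J(h)$ from last to first. By Step 3, the probability that all the events $E_{j,h}$ hold and no lane of $I$ is bypassed at any $(j,h)$ is at most $e^{-K\ell/8}=e^{-27d^2K}$.

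There are at most $m^q\le e^{25d^2K}$ sets $I$ and at most $G$ steps $h$. Thus, except with probability

$$
G\big(\ell e^{-2dK}+e^{-2d^2K}\big)\le e^{-K},
$$

each $h$ accounts for fewer than $q$ open lanes. The displayed inequality holds because $G$ and $\ell$ are polynomial in $d$, and $d$ is large. ∎

### B.3 Greedy Policies Leave the Other Lanes

A dataset is *settled* if it contains both triples of every outer state, and every rich decoy has empirical success rate at least $\frac12$. Write $\hat p_i$ for the empirical success rate of lane $i$.

**Lemma 2.** *Suppose the dataset of task $r$ is settled and contains every triple of main lane $i$. Suppose also that $u\le v$ or $\hat p_i\le\frac12$. If $i$ is not open for $r$, then every noisy version of $\hat\pi^r$, started at the beginning of lane $i$, reaches its end with probability at most $1/m$.*

*Proof.* Divide the $L$ stages into $d$ sections of $\ell$ consecutive stages. We show that each section contains a state of lane $i$ where the greedy action is to leave. A noisy version stays at such a state with probability at most $\frac12$, which gives the bound $2^{-d}\le1/m$.

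Suppose instead that the greedy action is to stay throughout some section. Let $h$ be the first later step at which it is to leave, or $H-1$ if there is none. The greedy policy then stays from the start of $J(h)$ until step $h$. Since $i$ is not open, for some $j\in J(h)$ it has a winning detour to a dominating decoy $i'$. Let $R_{\rm stay}$ and $R_{\rm detour}$ be the rewards of the lane and the detour during stage $j$.

If $h<H-1$, every transition involved is deterministic and has been observed. At the stage-$j$ fork we therefore have

$$
\begin{aligned}
\hat Q^r(\text{stay})&=R_{\rm stay}+Y_{j,h}(i)+\hat V^r_{h+1}(x_h(i)),\\
\hat Q^r(\text{leave})&\ge R_{\rm detour}+Y_{j,h}(i')+\hat V^r_{h+1}(x_h(i')).
\end{aligned}
$$

The last terms are equal because the destinations are.

If $h=H-1$, we have $\hat V^r_H(\top)=u$ and $\hat V^r_H(\bot)=v$. The hypotheses give

$$
(\hat p_i-\theta)(u-v)\le0\le(\hat p_{i'}-\theta)(u-v).
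$$

Hence $\hat Q^r(\text{stay})\le R_{\rm stay}+Y_{j,h}(i)$ and $\hat Q^r(\text{leave})\ge R_{\rm detour}+Y_{j,h}(i')$.

In both cases leaving is either strictly better, or at least as good and named 0. So the greedy action at the fork is to leave, a contradiction. ∎

## Appendix C. Proofs of the Lower Bounds

Draw $\omega$ as above, and draw $\sigma$ uniformly and independently. For a small absolute constant $c_0$, set

$$
\eta=\frac{c_0\,\epsilon m}{SG\log S},\qquad \gamma=\frac{10\beta}{\eta},\qquad K=\min\{m,\lceil\log(Nm)\rceil\},
$$

$$
n_0=\Big\lfloor\frac1{800\gamma^2}\Big\rfloor,\qquad n_1=\Big\lceil\frac{5\log S}{\gamma^2}\Big\rceil,\qquad T_0=\Big\lceil\frac{8SGn_1}{\epsilon}\Big\rceil .
$$

We have $\eta\gtrsim\epsilon/\log^8S$. By the assumption on $\beta$, the quantity $\gamma^2\log S/\epsilon$ is below any prescribed absolute constant once $c$ is small. In particular $\gamma\le1/4$ and $n_0$ is large.

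Suppose the number of rounds $T$ is below the bound in Theorem 1. Then

$$
\max\Big\{\eta T_0,\ \ \frac{10m\log S}{\epsilon},\ \ \frac{28dGK\,\eta T}{m}\Big\}\le10^{-5}mn_0. \tag{1}
$$

The first term is controlled by the choice of $c_0$, and the second by the bound on $\gamma$. The third requires $T$ to be at most a small multiple of $\eta m^2/(\beta^2dGK)$. This holds because $\eta m^2/(dG)\gtrsim\epsilon S^2/\log^{19}S$ and $K\le2\log(NS)$.

### C.1 Technical Lemmas

Call a main lane *incomplete* in a round if, at the start of the round, some dataset lacks one of its triples.

**Lemma 3.** *Suppose there are at most $S^2$ datasets. For every $\omega$ and $\sigma$:*

*(a) The event $\mathcal G$ that all datasets are settled in all rounds $t>T_0$ has probability at least $0.99$.*

*(b) Fix a dataset and a main lane. The expected number of pulls of the lane added to the dataset while the lane is incomplete is at most $10\log S/\epsilon$.*

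*Proof.* (a) Each episode contains a given outer triple with conditional probability at least $\epsilon/(4SG)$. By a Chernoff bound, a given dataset has fewer than $n_1$ copies of the triple after $T_0$ rounds with probability at most $e^{-n_1/4}\le S^{-10}$.

By the maximal form of Hoeffding's inequality, the empirical rate of a rich decoy falls below $\frac12$ at some sample size $n\ge n_1$ with probability at most $e^{-2n_1\gamma^2}\le S^{-10}$. A union bound over datasets and triples proves (a).

(b) Let $\zeta_t$ be the conditional probability that an episode of round $t$ reaches the end of the lane. It is the same for all datasets. Such an episode contains any given triple of the lane with probability at least $\epsilon\zeta_t/2$.

Fix a dataset and a triple of the lane. Let $\tau$ be the first round in which the dataset receives the triple, and put $X=\sum_{t\le\min(\tau,T)}\zeta_t$. The process

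$$
\mathbf 1\{\tau>t\}\exp\Big(\frac\epsilon2\sum_{t'\le t}\zeta_{t'}\Big)
$$

is a nonnegative supermartingale that starts at 1. Hence $\Pr(X>x+1)\le e^{-\epsilon x/2}$.

There are at most $2GS^2\le S^3$ pairs of a dataset and a triple. The expected number of pulls in question is at most the expected maximum of $X$ over these pairs. This is at most $1+\frac2\epsilon(1+3\log S)\le10\log S/\epsilon$. ∎

**Lemma 4.** *Designate some datasets as* counted. *Suppose that the exploration policies and the output never depend on step $H$ of an episode outside the counted datasets. Let $F_i$ be the event that the counted datasets together contain at most $n_0$ pulls of main lane $i$. If*

$$
\frac1m\sum_i\Pr(F_i\mid\sigma_i=0)\ge0.9,
$$

*then the output fails to be $\beta$-optimal for the target with probability at least $1/3$.*

*Proof.* Let $y_i$ be the probability that the output policy, started at the beginning of lane $i$, pulls that lane's arm. Without this pull the best success probability is $\frac12+\gamma$, attained by moving to a rich decoy. So the policy loses at least $\gamma|y_i-\sigma_i|$ from the start of lane $i$. Since the entrance ignores actions, its suboptimality is at least

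$$
\eta\gamma Z=10\beta Z,\qquad\text{where } Z=\frac1m\sum_i|y_i-\sigma_i|.
$$

Read the outcomes of the counted pulls of lane $i$ from an i.i.d. tape. We have $\mathrm{KL}(\mathrm{Ber}(\frac12+2\gamma)\,\|\,\mathrm{Ber}(\frac12))\le16\gamma^2$. By Pinsker's inequality, the laws of the first $n_0$ entries under $\sigma_i=0$ and $\sigma_i=1$ are within total variation $\sqrt{8\gamma^2n_0}\le0.1$.

Couple the two runs so that these entries agree with probability at least $0.9$. Let all other randomness be shared, except for the outcomes of uncounted pulls, which are never used. If the entries agree and $F_i$ holds in the run with $\sigma_i=0$, both runs return the same policy. The two values of $|y_i-\sigma_i|$ then sum to 1. Therefore

$$
\mathbb E|y_i-\sigma_i|\ge\tfrac12\big(\Pr(F_i\mid\sigma_i=0)-0.1\big).
$$

This gives $\mathbb EZ\ge0.4$. Since $Z\le1$, we get $\Pr(Z>0.1)\ge1/3$. ∎

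### C.2 Proof of Theorem 1

The single dataset is counted. Let $\mathcal X_\omega$ be the set of exceptional tasks. If $K=m$, this set is empty. Otherwise Lemma 1 and Definition 3 give, in every round,

$$
\mathbb E\,\nu_t(\mathcal X_\omega)\le N\,\mathbb E\,\rho(\mathcal X_\omega)\le Ne^{-K}\le1/m. \tag{2}
$$

Call a pull of main lane $i$ *cold* if the lane has been pulled before and $\hat p_i\le\frac12$ at the start of the round. Let $Z_i$ be the number of cold pulls of lane $i$.

Consider a round in which the dataset is settled and the drawn task is not exceptional. By Lemma 2, the probability of a cold pull of some complete lane is at most $\eta(25dGK+1)/m$. We add the first $T_0$ rounds, the incomplete lanes and the exceptional tasks, using Lemma 3(b), (2) and (1):

$$
\sum_i\mathbb E[Z_i\mathbf 1_{\mathcal G}]\le\eta T_0+\frac{10m\log S}{\epsilon}+\frac{(25dGK+2)\,\eta T}{m}\le3\cdot10^{-5}mn_0. \tag{3}
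$$

It remains to show that a lane with $\sigma_i=0$ rarely gets many pulls without many cold ones. Given $\sigma_i=0$, the number of successes minus failures in the first $n$ entries of its tape is a simple symmetric random walk $\Sigma_n$. If $F_i$ fails, then

$$
Z_i\ge\#\{n\in[n_0]:\Sigma_n\le0\}.
$$

By the arcsine law (Erdős and Kac, 1947), the probability that this count is at most $xn_0$ tends to $\frac2\pi\arcsin\sqrt x$ as $n_0\to\infty$. For $x=1/200$ the limit is below $0.046$, so the probability is at most $0.05$ for large $n_0$. Markov's inequality, Lemma 3(a) and (3) now give

$$
\frac1m\sum_i\Pr(F_i^c,\ \sigma_i=0)\le0.025+0.01+200\cdot3\cdot10^{-5}<0.05 .
$$

Since $\Pr(\sigma_i=0)=\frac12$, Lemma 4 applies. The failure probability is at least $1/3$ on average over $(\omega,\sigma)$, and hence on some kernel. ∎

### C.3 Proof of Corollary 1

Consider the linear forms in $r$ that involve at most $G+1$ triples from the last $G$ steps, with coefficients in $\{\frac12,1\}$. There are at most $(4SG+1)^{G+1}$ of them. Every quantity compared in Section B.2 is a maximum of such forms. The signs of their $M\le(4SG+1)^{2G+2}$ pairwise differences therefore determine the open lanes for all wirings at once.

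On a space of dimension $D$, any $M$ linear forms have at most $\sum_{i\le D}2^i\binom Mi\le(2M+1)^D$ sign patterns. So the library splits into at most $N'=N(2M+1)^D$ classes, and the tasks in a class are exceptional for the same wirings.

Define $K$ with $N'$ in place of $N$. A union bound over the classes gives $\mathbb E\,\nu_t(\mathcal X_\omega)\le1/m$, and the rest of the proof is unchanged. Finally, $\log(N'S)\lesssim\log N+D\log^5S$. ∎

### C.4 Proof of Theorem 2

The uniform curriculum has capacity $N=1$. Suppose $T$ is below the bound of Theorem 1 for $N=1$, so that (1) and (2) hold.

Count the datasets of the goals $(H,\top)$ and $(H,\bot)$. Every other goal task has $\hat Q^r=0$ at step $H$, so its greedy policy does not depend on step $H$ of any episode. The first hypothesis of Lemma 4 therefore holds.

Every task except the target has $u\le v$. For these tasks Lemma 2 applies whatever the estimates $\hat p_i$ are. The target is drawn with probability $1/(SH)\le1/m$. As in (3), the expected number of counted pulls of main lanes on $\mathcal G$ is at most

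$$
2\Big(\eta T_0+\frac{10m\log S}{\epsilon}+\frac{(25dGK+3)\,\eta T}{m}\Big)\le6\cdot10^{-5}mn_0 .
$$

Hence $\frac1m\sum_i\Pr(F_i^c)\le0.01+6\cdot10^{-5}$, and Lemma 4 applies. Success thus requires $T\ge c\,\epsilon S^2/(\beta^2\log^{20}S)$ rounds, and each round uses $SH$ episodes. ∎

## Appendix D. Proof of the Upper Bound

Put $\iota=C_1\log(2SAHT/\delta)$ and $\lambda=C_2BHS\iota$, where $C_1$ and then $C_2$ are large absolute constants. Let $\mu_t(z)$ be the conditional probability that an episode of round $t$ contains $z$. Put $\bar n_t(z)=\sum_{t'<t}\mu_{t'}(z)$. These quantities are the same for all datasets.

On unvisited triples set $\hat P=0$ and $\hat r=0$. Elsewhere set $\hat r=r$. For a function $f$ of triples, let $J^\pi(f)$ and $\hat J^\pi(f)$ be its expected sums along an episode under $P$ and under the substochastic kernel $\hat P$.

The greedy policy of $r$ maximizes $\hat J^\pi(\hat r)$. If $r$ is a state reward at a single step, it also maximizes $\hat J^\pi(r)$, because every state that $\hat P$ leads to has been visited.

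### D.1 Supporting Lemmas

For a goal task with optimal values $V^*$ and $Q^*$, put $\xi(z)=\hat r(z)+\hat PV^*_{h+1}(z)-Q^*(z)$.

**Lemma 5.** *With probability at least $1-\delta$, for all rounds, datasets, goal tasks, triples $z$ and states $s'$,*

$$
n_t(z)+\iota\asymp\bar n_t(z)+\iota,\qquad |\xi(z)|\lesssim\sqrt{\frac{\iota}{\bar n_t(z)+\iota}},
$$

$$
|\hat P(s'\mid z)-P(s'\mid z)|\le\frac{P(s'\mid z)}{2H}+\frac{CH\iota}{\bar n_t(z)+\iota}.
$$

*Proof.* The processes $\exp(n_t-2\bar n_t)$ and $\exp(\bar n_t/2-n_t)$ are supermartingales. With high probability, therefore, $\bar n_t/2-\iota\le n_t\le2\bar n_t+\iota$ for all $t$. This is the first claim.

For each sample size $n\in[T]$, Hoeffding's inequality gives $|\xi|\lesssim\sqrt{\iota/n}$. Bernstein's inequality gives

$$
|\hat P-P|\le\sqrt{2P\iota/n}+\iota/n\le P/(2H)+2H\iota/n.
$$

When $n\le\iota$, including $n=0$, use instead that both errors are at most 2. A union bound and the first claim finish the proof. ∎

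From now on assume this event, and put $b_t(z)=2CHS\iota/(\bar n_t(z)+\iota)$.

**Lemma 6.** *Let $f\ge0$ have sum at most $M$ along every trajectory. For every policy $\pi$,*

$$
\hat J^\pi(f)\le e\,J^\pi(f)+eM\,J^\pi(b_t),\qquad J^\pi(f)\le e\,\hat J^\pi(f)+eM\,J^\pi(b_t).
$$

*The same holds if episodes stop on reaching a given set of states, where $f$ is collected at the stopping state and $b_t$ is not.*

*Proof.* Let $\hat U_h\in[0,M]$ be the value of $\pi$ for $f$ under $\hat P$. Lemma 5 gives

$$
(1+1/H)^{-1}P\hat U_{h+1}-Mb_t\le\hat P\hat U_{h+1}\le(1+1/H)P\hat U_{h+1}+Mb_t.
$$

Substitute either inequality into the recursion for $\hat U$ and unroll along $P$, using $(1+1/H)^H\le e$. At a stopping state the recursion has no transition term. ∎

### D.2 Proof of Theorem 3

**Coverage.** Put

$$
w_t(h,s)=\frac{\lambda}{\lambda+\min_a\bar n_t(h,s,a)}.
$$

By Lemma 5, the curriculum's weights are within constant factors of $w_t$. When $k=1$ we may take them to equal $w_t$, since scaling a task does not change its greedy policy.

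Call a state *known* if $w_t\le\frac12$. At a known state, $1/\bar n_t(h,s,a)\le2w_t(h,s)/\lambda$ for every $a$. Write $J^\pi_{\rm stop}$ for expected sums stopped at the first unknown state, and define

$$
W_t=\max_\pi J^\pi_{\rm stop}(w_t).
$$

Let $\pi$ attain this maximum, and let $\pi_g$ be the greedy policy of the task chosen for block $g$. Stopping cannot increase the empirical value of a nonnegative reward. Applying Lemma 6 to the stopped $\pi$, then the optimality of $\pi_g$, and then Lemma 6 to $\pi_g$, we obtain

$$
J^\pi_{\rm stop}(w_t\mathbf 1_g)\lesssim J^{\pi_g}(w_t\mathbf 1_g)+J^{\pi_g}(b_t)+\frac{HS\iota}{\lambda}W_t.
$$

Sum over the $B$ blocks. For large $C_2$ the last terms contribute at most $W_t/2$, so

$$
W_t\lesssim\sum_gJ^{\pi_g}(w_t+b_t).
$$

The noisy policy makes its first random move at step $h$, and draws action $a$, with probability $1/(Ah(h+1))\ge1/(2AH^2)$. Hence $\sum_g\Pr_{\pi_g}(s_h=s)\le2ABH^2\mu_t(h,s,a)$ for every $a$. It follows that

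$$
W_t\lesssim\lambda ABH^2\sum_z\frac{\mu_t(z)}{\bar n_t(z)+1}.
$$

For each $z$ we have $\sum_t\mu_t(z)/(\bar n_t(z)+1)\le2\log(1+T)$. Therefore

$$
\frac1T\sum_tW_t\lesssim\frac{\lambda\Gamma}{T},\qquad\text{where }\Gamma=\frac{S^2A^2H^4\iota}{k}. \tag{4}
$$

**Policy error.** Any policy reaches an unknown state with probability at most $2W_t$. Everywhere we have $b_t\lesssim HS$ and $|\xi|\le2$. Split each episode at its first unknown state and apply Cauchy–Schwarz to the part before it. For every $\pi$ this gives

$$
J^\pi(b_t)\lesssim H^2S\,W_t,\qquad J^\pi(|\xi|)\lesssim\sqrt{H\iota W_t/\lambda}+HW_t. \tag{5}
$$

Fix a goal task with greedy policy $\hat\pi$ in round $t$. Let $\Delta(h,s,a)=V^*_h(s)-Q^*(h,s,a)\in[0,1]$. Telescoping under $\hat P$ gives, for every $\pi$,

$$
\hat J^\pi(\hat r)=V^*_1(s_1)+\hat J^\pi(\xi-\Delta).
$$

Comparing $\hat\pi$ with an optimal policy yields $\hat J^{\hat\pi}(\Delta)\le2\max_\pi\hat J^\pi(|\xi|)$. The suboptimality of $\hat\pi$ equals $J^{\hat\pi}(\Delta)$. By Lemma 6 with $M=2H$, and by (5),

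$$
J^{\hat\pi}(\Delta)\lesssim\sqrt{H\iota W_t/\lambda}+H^3S\,W_t.
$$

Average over $t$, and use Jensen's inequality and (4). The suboptimality of the returned mixture is at most a constant times

$$
\sqrt{\frac{H\iota\Gamma}{T}}+\frac{H^3S\lambda\Gamma}{T}.
$$

Since $\lambda\asymp H^2S^2\iota/k$, the stated $T$ makes the suboptimality at most $\beta$. ∎

## References

Andrychowicz, M., et al. (2017). Hindsight experience replay. *NeurIPS*.

Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.

Banihashem, K., Hajiaghayi, M., Shin, S., and Slivkins, A. (2023). Bandit social learning under myopic behavior. *NeurIPS*.

Barreto, A., et al. (2017). Successor features for transfer in reinforcement learning. *NeurIPS*.

Beneš, V. E. (1964). Optimal rearrangeable multistage connecting networks. *Bell System Technical Journal*, 43.

Cassel, A. and Rosenberg, A. (2026). Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107.

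Chen, Z. and Zhang, Z. (2026). Optimal multi-reward reinforcement learning. arXiv:2609.36486.

Dann, C., Mansour, Y., Mohri, M., Sekhari, A., and Sridharan, K. (2022). Guarantees for epsilon-greedy reinforcement learning with function approximation. *ICML*.

Erdős, P. and Kac, M. (1947). On the number of positive sums of independent random variables. *Bulletin of the AMS*, 53.

Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*, 58.

Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. (2020). Reward-free exploration for reinforcement learning. *ICML*.

Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49.

Leighton, F. T. (1992). *Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes*. Morgan Kaufmann.

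Li, G., Yan, Y., Chen, Y., and Fan, J. (2024). Minimax-optimal reward-agnostic exploration in reinforcement learning. *COLT*.

Osband, I., Van Roy, B., Russo, D., and Wen, Z. (2019). Deep exploration via randomized value functions. *JMLR*, 20.

Portelas, R., Colas, C., Hofmann, K., and Oudeyer, P.-Y. (2020). Teacher algorithms for curriculum learning of deep RL in continuously parameterized environments. *CoRL*.

Ridel, O. and Cohen, A. (2026). Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.

Turner, A. M., Smith, L., Shah, R., Critch, A., and Tadepalli, P. (2021). Optimal policies tend to seek power. *NeurIPS*.

Woo, J., Joshi, G., and Chi, Y. (2026). Exploration via exploitation: The blessing of reward diversity in personalized federated RL. arXiv:2611.12964.

Xu, Z., Xu, Z., Jiang, R., Stone, P., and Tewari, A. (2024). Sample efficient myopic exploration through multitask reinforcement learning with diverse tasks. arXiv:2403.01636.

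Zhang, Z., Chen, Y., Lee, J. D., and Du, S. S. (2024). Settling the sample complexity of online reinforcement learning. *COLT*.
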